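\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{times}

\newcommand{\ap}{\mathsf{AP}}
\newcommand{\av}{\mathsf{Av}}
\newcommand{\lab}{\mathcal{L}}
\newcommand{\post}{\mathsf{Post}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\cmax}{\mathcal{C}_{\max}}
\newcommand{\one}{\langle\!\langle 1\rangle\!\rangle}
\newcommand{\both}{\langle\!\langle 1,2\rangle\!\rangle}
\newcommand{\almost}{\langle\mathsf{Almost}\rangle}
\newcommand{\positive}{\langle\mathsf{Positive}\rangle}
\newcommand{\Next}{\mathord{\bigcirc}}
\newcommand{\until}{\mathbin{\mathcal{U}}}
\newcommand{\wuntil}{\mathbin{\mathcal{W}}}
\newcommand{\PQ}{\mathrm{PQ}}
\newcommand{\can}{\mathsf{Can}}
\newcommand{\force}{\mathsf{Force}}
\newcommand{\prb}{\mathrm{Pr}}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1}}

\title{A Direct Proof of the Qualitative Simulation Theorem
for Finite Markov Decision Processes}
\author{Claude}
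\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study finite Markov decision processes (MDPs) in which every state is either
controlled or probabilistic, and the logic QCTL$^*$, whose quantifiers say that
some strategy achieves a path property with probability~1, or with positive
probability. Chatterjee, Chmel\'ik, and Daca showed that the preorder induced by
this logic is combined simulation, when the logic and the simulation observe the
same propositions, and that it is computable in quadratic time. We give a short
and self-contained proof of their theorem. It needs no translation between logics
and no fixpoint characterization of almost-sure winning. The simulating player
maintains a path of the simulated MDP, and always extends it by the least visited
admissible state. This path is almost surely fair, and fairness is enough to win.
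\end{abstract}

\section{Introduction}

\noindent{\bf Markov decision processes and qualitative analysis.}
An MDP combines the choices of a controller with random transitions. Its
\emph{qualitative} properties ask whether the controller can enforce a behavior
with probability~1, or with positive probability. The logic QCTL$^*$ nests these
two questions with linear-time operators, and QCTL is its CTL-like fragment. To
replace an MDP by an abstraction, one needs to know when every formula true in
the MDP remains true in the abstraction.

\head{Combined simulation.}
Chatterjee, Chmel\'ik, and Daca~\cite{CCD14} answered this question. View an MDP
as a game in which an opponent resolves the random transitions. A \emph{combined
simulation} is a relation that is both a simulation~\cite{Milner71} and an
alternating simulation~\cite{AHKV98}. For finite MDPs with controlled and
probabilistic states, the largest such relation $\cmax$ satisfies
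\[
 \preccurlyeq_Q^* \;=\; \preccurlyeq_Q \;=\; \cmax \;=\;
 \preccurlyeq_C \;=\; \preccurlyeq_C^* ,
\]
and it can be computed in quadratic time~\cite[Theorems~2--6]{CCD14}. The first
two preorders are induced by QCTL$^*$ and QCTL. The last two are induced on the
games by the fragments C-ATL and C-ATL$^*$ of alternating-time temporal
logic~\cite{AHK02}. All five relations refer to the same labeling of states. The
result underlies the abstraction-refinement method of~\cite{CCD14} and of its
journal version~\cite{CCD15}. We do not revisit that method. Our theorem numbers
and comparisons refer to the arXiv version of~\cite{CCD14}.

\head{The earlier proof.}
The hard inclusion is $\cmax\subseteq{\preccurlyeq_Q^*}$. In~\cite{CCD14} it is
reached in three stages. First, $\cmax$ is related to C-ATL through an auxiliary
safety game. Second, QCTL is translated into C-ATL operator by operator, using the
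nested fixpoint for almost-sure reachability~\cite{dAHK98} and a result on
positive safety~\cite{CDH10}. Third, QCTL$^*$ is reduced to QCTL. This stage is
given as a sketch. It follows~\cite{CDFL09}, and relies on deterministic parity
automata and on $\mu$-calculus formulas for qualitative parity
objectives~\cite{CdAH11}.

\head{Our contributions.}
We prove the whole result, and we go from $\cmax$ to QCTL$^*$ in one stage. After
a product with a deterministic automaton, two short lemmas suffice.
\begin{enumerate}
\item \emph{Fair paths win} (Lemma~\ref{lem:win}). From an almost-sure winning
strategy we read off a subgraph in which every fair path is winning. For positive
winning the same holds after a finite prefix.
\item \emph{Simulation yields fair paths} (Lemma~\ref{lem:shadow}). The player in
the simulating MDP can ensure that her play is almost surely related, state by
state, to a fair path of that subgraph.
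\end{enumerate}
No cited result is used in any proof. The only probabilistic estimate is
$(1-p)^j\to 0$. The classical translation of linear-time formulas into
deterministic automata is the one piece of background we need, and the appendix
proves it in half a page.

\head{Related works.}
The closest predecessor of~\cite{CCD14} is~\cite{CDFL09}, which treats qualitative
equivalences rather than preorders. Most of our ingredients are known. Replacing
probabilities by fairness goes back at least to Hart, Sharir, and
Pnueli~\cite{HSP83}, and the sets used in Lemma~\ref{lem:win} are the end
components of~\cite{CY95,dA97}. That lemma is a qualitative form of the theorem of
Chatterjee, de~Alfaro, and Henzinger that randomized memoryless strategies suffice
for Muller objectives in MDPs~\cite{CdAH04}. Hahn et al.~\cite{GFM} combine end
components with simulation between automata. Moving to a least visited vertex is a
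familiar rule in graph exploration, see e.g.~\cite{Akash}. The arguments of
Section~\ref{sec:sim} are the standard ones: distinguishing formulas~\cite{HM85},
copying of strategies~\cite{AHKV98}, and propagation in AND/OR
graphs~\cite{Beeri,Immerman}. What we add is the direct transfer of strategies in
Lemma~\ref{lem:shadow}, and the resulting route to the theorem.

\head{Organization of the paper.}
Section~\ref{sec:games} defines games and their logics, and Section~\ref{sec:sim}
proves the characterization and the time bound for games. Section~\ref{sec:mdp}
defines MDPs and their logics. Section~\ref{sec:main} proves the main theorem.

\section{Games and Temporal Logics}\label{sec:games}

\noindent{\bf Notations.}
We fix a finite non-empty set $\ap$ of atomic propositions. For an infinite
sequence $\omega$ over a finite set, $\Inf(\omega)$ is the set of elements that
occur infinitely often. For a relation $R$, sequences $u_0u_1\cdots$ and
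$u'_0u'_1\cdots$ of equal length are \emph{$R$-related} if $(u_n,u'_n)\in R$ for
all $n$.

\subsection{Two-player Games}

A \emph{game} $G$ has a finite set $S$ of states and a labeling
$\lab:S\to2^{\ap}$. Each state $s$ has a finite non-empty set $\av(s)$ of actions,
and each $a\in\av(s)$ has a non-empty set $\delta(s,a)\subseteq S$ of successors.
Player~1 picks the action, and Player~2 picks the successor. Let
$\post(s)=\bigcup_{a\in\av(s)}\delta(s,a)$. A \emph{path} is a finite or infinite
sequence $u_0u_1\cdots$ with $u_{n+1}\in\post(u_n)$. A \emph{strategy} $\sigma$ of
Player~1 maps each finite path to an action of its last state. Its \emph{plays}
are the infinite paths with $u_{n+1}\in\delta(u_n,\sigma(u_0\cdots u_n))$ for all
$n$. We omit actions from paths, since formulas ignore them and a strategy can
recompute its own past actions. Components of a second game $G'$ are primed.

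\subsection{Temporal Logics}

\noindent{\bf Syntax and semantics.}
State formulas $\psi$ and path formulas $\varphi$ are given by
\begin{align*}
\psi &::= q \mid \neg q \mid \psi\vee\psi \mid \psi\wedge\psi \mid \PQ(\varphi),\\
\varphi &::= \psi \mid \varphi\vee\varphi \mid \varphi\wedge\varphi \mid
 \Next\varphi \mid \varphi\until\varphi \mid \varphi\wuntil\varphi,
\end{align*}
where $q\in\ap$ and $\PQ$ is a path quantifier. Path formulas are evaluated on
infinite paths, with the usual meaning of next, until, and weak until. The logic
C-ATL$^*$ has two quantifiers:
\begin{itemize}
\item $s\models\one(\varphi)$ if, for some strategy, all plays from $s$ satisfy
$\varphi$;
\item $s\models\both(\varphi)$ if some infinite path from $s$ satisfies $\varphi$.
\end{itemize}
In the fragment C-ATL, each temporal operator stands directly under a quantifier.

\head{Logical relations.}
A set $\mathcal F$ of state formulas induces a relation between $G$ and $G'$: we
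write $s\preccurlyeq_{\mathcal F}s'$ if every formula of $\mathcal F$ true at
$s\in S$ is true at $s'\in S'$. The relations induced by C-ATL$^*$ and C-ATL are
$\preccurlyeq_C^*$ and $\preccurlyeq_C$.

\section{Combined Simulation for Games}\label{sec:sim}

\noindent{\bf Combined simulation.}
A relation $R\subseteq S\times S'$ is a \emph{combined simulation} if every
$(s,s')\in R$ satisfies three conditions.
\begin{description}
\item[(L)] $\lab(s)=\lab'(s')$.
\item[(S)] For each $t\in\post(s)$ there is $t'\in\post(s')$ with $(t,t')\in R$.
\item[(A)] For each $a\in\av(s)$ there is $a'\in\av'(s')$ such that every
$t'\in\delta'(s',a')$ has some $t\in\delta(s,a)$ with $(t,t')\in R$.
\end{description}
Combined simulations are closed under union, so there is a largest one, $\cmax$.
By (S), if $(s,s')\in R$, then every path from $s$ is $R$-related to some path
from $s'$. We call this \emph{lifting} the path.

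\head{Logical characterization.}
The next two lemmas serve for both games and MDPs. Let $\can(\psi)$ denote a
formula that holds at $s$ iff some state of $\post(s)$ satisfies $\psi$. Let
$\force(\psi)$ denote one that holds at $s$ iff, for some $a\in\av(s)$, all states
of $\delta(s,a)$ satisfy $\psi$.

\begin{lemma}\label{lem:complete}
If $\mathcal F$ contains the formulas $q$ and $\neg q$ for all $q\in\ap$, and is
closed under $\wedge$, $\vee$, $\can$, and $\force$, then
${\preccurlyeq_{\mathcal F}}\subseteq\cmax$.
\end{lemma}
\begin{proof}
Fix $t\in S$. For each $t'\in S'$ with $t\not\preccurlyeq_{\mathcal F}t'$, choose a
formula of $\mathcal F$ true at $t$ and false at $t'$. Let $\chi_t$ be the
conjunction of these formulas, or $q\vee\neg q$ if there are none. Then
$t\models\chi_t$, and $t'\models\chi_t$ implies $t\preccurlyeq_{\mathcal F}t'$.

Let $s\preccurlyeq_{\mathcal F}s'$. The literals give (L). The state $s$, and hence
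$s'$, satisfies $\can(\chi_t)$ for each $t\in\post(s)$, and
$\force(\bigvee_{t\in\delta(s,a)}\chi_t)$ for each $a\in\av(s)$. This gives (S) and
(A), so $\preccurlyeq_{\mathcal F}$ is a combined simulation. \qed
\end{proof}

A state formula is \emph{preserved} if its truth at $s$ implies its truth at $s'$
for all $(s,s')\in\cmax$. A path formula is \emph{preserved} if the same holds for
all $\cmax$-related infinite paths.

\begin{lemma}\label{lem:induct}
Suppose that, for each quantifier $\PQ$ of a logic, $\PQ(\varphi)$ is preserved
whenever $\varphi$ is. Then all formulas of the logic are preserved.
\end{lemma}
\begin{proof}
We use structural induction. Literals are preserved by (L). The operators
$\wedge,\vee,\Next,\until,\wuntil$ are monotone, and corresponding suffixes of
related paths are related. The quantifier case is the hypothesis. \qed
\end{proof}

\begin{theorem}\label{thm:games}
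For all finite games $G$ and $G'$ we have
$\cmax={\preccurlyeq_C^*}={\preccurlyeq_C}$.
\end{theorem}
\begin{proof}
Clearly ${\preccurlyeq_C^*}\subseteq{\preccurlyeq_C}$.
Lemma~\ref{lem:complete}, with $\can(\psi)=\both(\Next\psi)$ and
$\force(\psi)=\one(\Next\psi)$, gives ${\preccurlyeq_C}\subseteq\cmax$. For
$\cmax\subseteq{\preccurlyeq_C^*}$ we apply Lemma~\ref{lem:induct}. Let $\varphi$ be
preserved and $(s,s')\in\cmax$.

If $s\models\both(\varphi)$, lift a witnessing path. If $\sigma$ witnesses
$s\models\one(\varphi)$, then Player~1 plays from $s'$ while maintaining a
\emph{shadow}: a path from $s$ that follows $\sigma$ and is related to the path
played so far. When $\sigma$ prescribes $a$ for the shadow, she plays an action
$a'$ given by (A). When Player~2 picks $t'$, she extends the shadow by a state $t$
given by (A). Every resulting play is related to a play of $\sigma$ from $s$, and
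so satisfies $\varphi$. \qed
\end{proof}

\noindent{\bf Computation.}
Let $G$ have $k$ pairs $(s,a)$ with $a\in\av(s)$, and $m$ triples $(s,a,t)$ with
$t\in\delta(s,a)$. Thus $|S|\le k\le m$. Define $k'$ and $m'$ likewise for $G'$.

\begin{theorem}\label{thm:time}
The relation $\cmax$ can be computed by a graph algorithm in time $O(km'+mk')$,
which is at most quadratic in the size of the input.
\end{theorem}
\begin{proof}
Write the conditions (L), (S), (A) as a cyclic circuit of AND and OR gates:
\begin{gather*}
x_{s,s'}=[\lab(s)=\lab'(s')]\;\wedge\bigwedge_{t\in\post(s)}y_{t,s'}\;\wedge
 \bigwedge_{a\in\av(s)}\ \bigvee_{a'\in\av'(s')}\
 \bigwedge_{t'\in\delta'(s',a')}z_{s,a,t'},\\
y_{t,s'}=\bigvee_{t'\in\post(s')}x_{t,t'},\qquad\qquad
z_{s,a,t'}=\bigvee_{t\in\delta(s,a)}x_{t,t'} .
\end{gather*}
It has $O(km'+mk')$ wires. Mark the false constants. Then repeatedly mark an AND
gate with a marked input, or an OR gate with all inputs marked. With one counter
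per gate, each wire is processed at most once.

Evaluate the gates by reading $x_{s,s'}$ as $(s,s')\in\cmax$. By induction on the
order of marking, every marked gate is false. Conversely, at termination every
unmarked AND gate has only unmarked inputs, and every unmarked OR gate has an
unmarked input. So the pairs $(s,s')$ with $x_{s,s'}$ unmarked form a combined
simulation. They are therefore exactly the pairs of $\cmax$. \qed
\end{proof}

\section{MDPs and Qualitative Logics}\label{sec:mdp}

\subsection{MDPs}

An \emph{MDP} $G$ has a finite labeled set of states, each of which is a
\emph{Player-1 state} or a \emph{probabilistic state}. A Player-1 state has a
finite non-empty set of actions, each with exactly one successor. A probabilistic
state has a probability distribution on the states. The two kinds of states need
not alternate along paths.

\head{Two-player interpretation.}
The game $\widehat G$ has the same states and labels as $G$, and the same actions
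at Player-1 states. A probabilistic state gets a single action, whose successors
are the support of its distribution. Paths, strategies, and combined simulations
of MDPs are those of their games. A strategy $\sigma$ and a state $s$ determine the
usual probability measure $\prb^\sigma_s$ on infinite paths.

\begin{remark}
In~\cite{CCD14}, a proposition $\mathsf{turn}\in\ap$ marks the Player-1 states of
$\widehat G$. This is the special case of our setting in which the labeling
includes $\mathsf{turn}$. If the simulation must match $\mathsf{turn}$, then
formulas must be able to test it, since otherwise they cannot separate a
controlled self-loop from a probabilistic one.
\end{remark}

\subsection{Qualitative Logics}

The logic QCTL$^*$ has the grammar of Section~\ref{sec:games} and two quantifiers:
\begin{itemize}
\item $s\models\almost(\varphi)$ if $\prb^\sigma_s(\varphi)=1$ for some strategy
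$\sigma$;
\item $s\models\positive(\varphi)$ if $\prb^\sigma_s(\varphi)>0$ for some strategy
$\sigma$.
\end{itemize}
In the fragment QCTL, each temporal operator stands directly under a quantifier.
The induced relations are $\preccurlyeq_Q^*$ and $\preccurlyeq_Q$.

\head{Muller objectives.}
For a family $\mathcal M$ of sets of states, the \emph{Muller objective} given by
$\mathcal M$ is the set of infinite paths $\omega$ with
$\Inf(\omega)\in\mathcal M$. The following classical fact~\cite{McN66,VW94} reduces
path formulas to Muller objectives. It is proved in the appendix.

\begin{lemma}\label{lem:aut}
For every MDP $G$ and path formula $\varphi$, there is a deterministic finite
automaton over the alphabet $S$ such that the truth of $\varphi$ on an infinite
path depends only on the set of states that the run on this path visits infinitely
often.
\end{lemma}

\section{Characterization of the Qualitative Preorder for MDPs}\label{sec:main}

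We again want Player~1 to maintain a shadow in $G$ while she plays in $G'$. The
difficulty is that the shadow cannot in general be distributed like a play of $G$.

\begin{example}
Take two probabilistic states $h$ and $t$ with different labels. From either state,
$G$ moves to $h$ with probability $1/2$, and $G'$ does so with probability $1/3$;
otherwise they move to $t$. Then $\cmax$ is the identity. The shadow must equal the
play, so it visits $h$ with frequency $1/3$, an event of probability~$0$ in $G$.
\qed
\end{example}

We therefore ask only that the shadow be fair.

\head{Selections and fair paths.}
A \emph{selection} on a set $W\subseteq S$ assigns to each $u\in W$ a non-empty set
$N(u)\subseteq\post(u)\cap W$, such that $N(u)=\post(u)$ if $u$ is probabilistic.
An infinite path $\omega=u_0u_1\cdots$ in $W$ is \emph{$N$-fair} if
$u_{n+1}\in N(u_n)$ for all $n$, and $N(u)\subseteq\Inf(\omega)$ for all
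$u\in\Inf(\omega)$.

\begin{lemma}\label{lem:trials}
Fix an MDP, a strategy, and a start state. Let $H$ be a set of finite paths that
end in a probabilistic state $u$, and let $t\in\post(u)$. Almost surely, if
infinitely many prefixes of the play are in $H$, then infinitely many of these are
followed by $t$.
\end{lemma}
\begin{proof}
Each prefix in $H$ is followed by $t$ with the same conditional probability $p>0$.
Consider the event that the play has at least $j$ prefixes in $H$ of length at
least $n$, and that none of the first $j$ of them is followed by $t$. It has
probability at most $(1-p)^j$. Let $j\to\infty$, and take the union over $n$. \qed
\end{proof}

\begin{lemma}[Fair paths win]\label{lem:win}
Let $\Phi$ be a Muller objective with $\prb^\sigma_s(\Phi)>0$. There is a selection
$N$ on a set $W\ni s$ such that:
\begin{enumerate}
\item for some $w\in W$ reachable from $s$, all $N$-fair paths from $w$ are in
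$\Phi$;
\item if $\prb^\sigma_s(\Phi)=1$, then all $N$-fair paths are in $\Phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Phi$ be given by $\mathcal M$. List the sets $C\in\mathcal M$ with
$\prb^\sigma_s(\Inf=C)>0$ as $C_1,\dots,C_\ell$, so that $\ell\ge1$. Each of them
induces a strongly connected subgraph, because it is the $\Inf$-set of a path. Let
$C_{\ell+1}=W$ be the set of states visited with positive probability. It contains
$s$ and $C_1,\dots,C_\ell$.

In each $C_i$, every state has a successor in $C_i$, and every probabilistic state
has all its successors in $C_i$. This is clear for $i=\ell+1$. For $i\le\ell$ the
first part holds for any $\Inf$-set, and the second follows from
Lemma~\ref{lem:trials}, with $H$ the set of all finite paths ending in the state.
Define the \emph{rank} $r(u)$ of $u\in W$ as the least $i$ with $u\in C_i$. Then
\[
 N(u)=\post(u)\cap C_{r(u)}
\]
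is a selection on $W$.

Let $\omega$ be $N$-fair and $I=\Inf(\omega)$. The rank never increases along
$\omega$, so all states of $I$ have the same rank $i$. Thus $I\subseteq C_i$, and by
fairness no edge leads from $I$ to $C_i\setminus I$. If $i\le\ell$, strong
connectivity gives $I=C_i$, so $\omega\in\Phi$. This proves item~1 with any
$w\in C_1$, since a fair path from $w$ keeps rank~$1$.

If $i=\ell+1$, then $I$ is disjoint from $C_1,\dots,C_\ell$, and no edge leads from
$I$ to $W\setminus I$. Under $\sigma$ the play stays in $W$ almost surely and visits
$I$ with positive probability. So with positive probability it remains in $I$ from
some point on, and its $\Inf$-set is none of $C_1,\dots,C_\ell$. Hence
$\prb^\sigma_s(\Phi)<1$. This proves item~2. \qed
\end{proof}

\begin{lemma}[Simulation yields fair paths]\label{lem:shadow}
Let $R$ be a combined simulation from an MDP $G$ to an MDP $G'$, let $N$ be a
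selection on $W\subseteq S$, and let $(s,s')\in R$ with $s\in W$. There is a
strategy in $G'$ such that, almost surely, some $N$-fair path from $s$ is
$R$-related to the play from $s'$.
\end{lemma}
\begin{proof}
For $(u,u')\in R$ with $u\in W$, let
$K(u,u')=R\cap\bigl(N(u)\times\post(u')\bigr)$. Two facts hold.
\begin{enumerate}
\item[(a)] Every $t\in N(u)$ is the first entry of a pair in $K(u,u')$, by (S).
\item[(b)] If $u'$ is probabilistic, every $t'\in\post(u')$ is the second entry of a
pair in $K(u,u')$. Indeed, $N(u)$ contains $\delta(u,a)$ for some action $a$, and
(A) must answer $a$ with the only action of $u'$.
\end{enumerate}

\noindent{\em The strategy.}
Player~1 maintains a shadow that starts at $s$. Let $(u,u')$ be the current pair,
consisting of the last states of the shadow and of the play. If $u'$ is a Player-1
state, all pairs of $K(u,u')$ are \emph{offered}. If $u'$ is probabilistic and the
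play moves to $t'$, the pairs of $K(u,u')$ with second entry $t'$ are offered. By
(a) and (b), some pair is offered.

The next pair is an offered pair $(t,t')$ for which the shadow has so far visited
$t$ \emph{least often}, with ties broken by a fixed order. If $u'$ is a Player-1
state, she moves to $t'$. The shadow is determined by the play so far, so this is a
strategy. The shadow follows $N$ and is $R$-related to the play.

\smallskip\noindent{\em Fairness.}
Almost surely, whenever a pair $(u,u')$ is current infinitely often, every pair of
$K(u,u')$ is offered infinitely often. This is immediate if $u'$ is a Player-1
state. Otherwise apply Lemma~\ref{lem:trials} in $G'$ for each of the finitely many
triples $u,u',t'$, with $H$ the set of prefixes whose current pair is $(u,u')$.

Consider a play with this property. Let the shadow visit $u$ infinitely often, and
let $t\in N(u)$. Some pair $(u,u')$ is current infinitely often, so by (a) a pair
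with first entry $t$ is offered infinitely often. Suppose the shadow visits $t$ only
$b<\infty$ times. At each of these offers it moves to a state that it has so far
visited at most $b$ times. This can happen at most $(b+1)|S|$ times, a
contradiction. So the shadow is $N$-fair. \qed
\end{proof}

\begin{theorem}\label{thm:main}
For all finite MDPs $G$ and $G'$ we have
\[
 \preccurlyeq_Q^* \;=\; \preccurlyeq_Q \;=\; \cmax \;=\;
 \preccurlyeq_C \;=\; \preccurlyeq_C^* ,
\]
where the last three relations are taken between $\widehat G$ and $\widehat G'$.
This relation can be computed by a graph algorithm in quadratic time.
\end{theorem}
\begin{proof}
By Theorems~\ref{thm:games} and~\ref{thm:time}, only the first two equalities
remain. Clearly ${\preccurlyeq_Q^*}\subseteq{\preccurlyeq_Q}$.
Lemma~\ref{lem:complete}, with $\can(\psi)=\positive(\Next\psi)$ and
$\force(\psi)=\almost(\Next\psi)$, gives ${\preccurlyeq_Q}\subseteq\cmax$. For
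$\cmax\subseteq{\preccurlyeq_Q^*}$ we apply Lemma~\ref{lem:induct}. Let $\varphi$ be
preserved and $(s,s')\in\cmax$.

\smallskip\noindent{\em The product.}
Take the automaton of Lemma~\ref{lem:aut} for $G$ and $\varphi$, with states $D$,
initial state $d_0$, and transition function $\Delta$. Form the MDP $G^\times$ on
$S\times D$ in which $(u,d)$ has the kind, label, actions, and probabilities of
$u$, and a move to $t$ leads to $(t,\Delta(d,t))$. Let $v=(s,\Delta(d_0,s))$.
Projection identifies the paths from $v$ with the paths from $s$, and it respects
strategies and probabilities. Under this identification $\varphi$ becomes a Muller
objective $\Phi$ of $G^\times$. The relation
\[
 R=\{((u,d),u')\mid (u,u')\in\cmax,\ d\in D\}
\]
is a combined simulation from $G^\times$ to $G'$ and contains $(v,s')$. Since
$\varphi$ is preserved:
\begin{center}
$(*)$\quad if a path from $v$ in $\Phi$ is $R$-related to $\omega'$, then
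$\omega'\models\varphi$.
\end{center}

\noindent{\em Almost-sure case.}
Let $s\models\almost(\varphi)$. Lemma~\ref{lem:win}(2), applied to $G^\times$ and
$v$, gives a selection whose fair paths are all in $\Phi$. By
Lemma~\ref{lem:shadow} for the pair $(v,s')$ and by $(*)$, we get
$s'\models\almost(\varphi)$.

\smallskip\noindent{\em Positive case.}
Let $s\models\positive(\varphi)$. Lemma~\ref{lem:win}(1) gives a selection $N$ and a
finite path $\rho$ from $v$ to a state $w$ from which all $N$-fair paths are in
$\Phi$. Lift $\rho$ to a path $\rho'$ from $s'$ to some $w'$. Player~1 tries to
follow $\rho'$, and succeeds with positive probability. She then switches to the
strategy of Lemma~\ref{lem:shadow} for $(w,w')$. Given success, almost surely $\rho$
continued by some $N$-fair path from $w$ is $R$-related to the play. This continued
path is in $\Phi$, because a finite prefix does not change $\Inf$. By $(*)$, we get
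$s'\models\positive(\varphi)$. \qed
\end{proof}

\head{Concluding remarks.}
The proof never compares the transition probabilities of the two MDPs. It also
needs no monotonicity of the automaton, which reads only the shadow. Finally,
Lemmas~\ref{lem:trials} and~\ref{lem:win} hold with the same proofs for randomized
strategies, while the strategy of Lemma~\ref{lem:shadow} is deterministic. So
Theorem~\ref{thm:main} remains true if the quantifiers of QCTL$^*$ range over
randomized strategies.

\appendix
\section{Technical Appendix}

We prove Lemma~\ref{lem:aut} by removing temporal operators from the inside out, as
Courcoubetis and Yannakakis do for Markov chains~\cite{CY95}. The automaton is very
large, but the algorithm of Theorem~\ref{thm:time} never builds it.

\begin{proof}[of Lemma~\ref{lem:aut}]
Replace each maximal state subformula of $\varphi$ by the set of states that satisfy
it. We obtain a linear-time formula over a finite alphabet $\Gamma=S$ whose atoms
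are sets of letters. We prove the claim for all such formulas, all finite alphabets,
and all infinite words, by induction on the number of temporal operators. If there
are none, the automaton remembers the first letter.

Otherwise take an innermost temporal subformula $\theta$. Boolean combinations of
atoms are atoms, so $\theta$ is $\Next P$, $P\until P'$, or $P\wuntil P'$ with
$P,P'\subseteq\Gamma$. For a word $\omega$, let $\bar\omega$ be the word over
$\Gamma\times\{0,1\}$ in which each position is annotated with the truth value of
$\theta$ there. Replace $\theta$ by the atom $\Gamma\times\{1\}$, and each remaining
atom $X$ by $X\times\{0,1\}$. The new formula has fewer temporal operators, and it
holds on $\bar\omega$ iff $\varphi$ holds on $\omega$. Let $\mathcal A$ be its
automaton, and call the run of $\mathcal A$ on $\bar\omega$ the \emph{true run}. It
suffices to build an automaton $\mathcal B$ whose $\Inf$-set on $\omega$ determines
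the $\Inf$-set of the true run.

\smallskip\noindent{\em Next.}
The automaton $\mathcal B$ stores the last letter and runs $\mathcal A$ one step
late.

\smallskip\noindent{\em Until and weak until.}
Call a letter \emph{decisive} with value~$1$ if it is in $P'$, and with value~$0$ if
it is outside $P\cup P'$. The truth value of $\theta$ at a position is the value of
the first decisive letter at or after it. If there is none, it is $e$, where $e=0$
for $\until$ and $e=1$ for $\wuntil$. Cut $\omega$ into blocks after each decisive
letter. The annotation is constant on each block.

The automaton $\mathcal B$ runs two copies of $\mathcal A$. Copy $b\in\{0,1\}$
annotates every letter with $b$, and collects the set of states it enters during the
current block. After the copies have read a decisive letter of value $b$, the
automaton \emph{reports} the set of copy $b$, by holding it for one step in an extra
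component of its state. It also puts both copies in the state of copy $b$ and empties
both sets.

By induction, both copies start each block in the state of the true run, and each
report is the set of states that the true run enters during that block. If there are
infinitely many reports, the $\Inf$-set of the true run is the union of the sets
reported infinitely often. Otherwise the last block is infinite, and on it copy $e$
follows the true run. The $\Inf$-set of $\mathcal B$ shows which case holds, and in
both cases it determines the $\Inf$-set of the true run. \qed
\end{proof}

\end{document}
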